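\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\smartqed
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Solw}{Sol^w}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Unbounded components of Pareto solution sets: Decreasing approximations of set-valued mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unbounded components of Pareto solution sets}
\institute{}
\maketitle

\begin{abstract}
We consider vector optimization problems given by an arbitrary family of continuous quasi-convex functions on a closed convex subset of $\R^n$. We prove, with no side condition, that a disconnected weak Pareto solution set has only unbounded components. If the objectives are semi-strictly quasi-convex, the same holds for the Pareto solution set, which need not be closed and may have uncountably many components. Both sets are also contractible in the complement of any compact set that they do not meet. The proofs represent each solution set as the image of a decreasing intersection of set-valued mappings having closed graphs. For the results on components, convexity can be replaced by topological conditions on level sets.
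\keywords{Set-valued mapping \and closed graph \and unbounded component \and Pareto solution set \and quasi-convex function}
\subclass{90C29 \and 90C31 \and 54C60}
\end{abstract}

\section{Introduction}

Connectedness of solution sets in vector optimization is well understood for finitely many continuous objectives on a compact convex set. Warburton \cite{War} proved it for the weak Pareto solution set of a quasi-convex problem. He used the principle that upper semi-continuous mappings with connected values preserve connectedness; see also \cite{Nac,HU}. The Pareto solution set is harder to handle. For semi-strictly quasi-convex objectives, its connectedness was proved by Daniilidis, Hadjisavvas and Schaible \cite{DHS} for three criteria and by Benoist \cite{Ben98} for any finite number. Contractibility of the efficient frontier is studied in \cite{Pel,Ben03}, and convex problems with general ordering cones in \cite{MR}.

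On an unbounded constraint set, both solution sets can be disconnected, and one asks whether all their components must then be unbounded. Hoa, Huy, Phuong and Yen \cite{HHPY} proved this for semi-strictly quasi-convex problems, provided that the solution set is closed and has finitely many components. Yen and Yao \cite{YY} treated monotone affine vector variational inequalities. Hieu \cite{H18} extended their result to weak and proper Pareto solutions of monotone ones, and to Pareto solutions under polyhedral constraints.

Our starting point is the theorem of Hieu, K\"obis, K\"obis and Schm\"olling \cite[Theorem~6.1]{HKKS}. It gives a positive answer for the weak Pareto solution set of finitely many non-negative quasi-convex objectives, under one of two conditions on the solution mapping of the weighted maximum scalarization: its domain is connected, or the set where its values are nonempty and bounded is open. Pareto solutions are covered there only when they coincide with the weak ones. More recently, Hieu \cite{H26} showed that the weak Pareto solution set is connected for convex polynomial data, by a method that does not apply to Pareto solutions.

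Our main result, Theorem~\ref{thm:main}, strengthens \cite[Theorem~6.1]{HKKS} in three ways. First, both conditions and the sign restriction are removed, and the family of objectives may have any cardinality. Second, for semi-strictly quasi-convex objectives the conclusion holds for the \emph{Pareto} solution set itself, without the closedness and finiteness assumptions of \cite{HHPY}. This is the principal new case. Third, the conclusion is extended from components to higher-dimensional topology: each solution set is contractible in the complement of any compact set that it does not meet. For example, a solution set that is a surface without boundary must be planar. Theorem~\ref{thm:general} gives the results on components without any convexity.

The main tool is a solution mapping that has closed graph and whose image is exactly the Pareto solution set, even when this set is not closed (Theorem~\ref{thm:pareto}). It is obtained by minimizing the objectives one after another, infinitely often, with shrinking tolerances. Successive minimization with tolerances is the hierarchical method of Waltz \cite{Wal}. Reaching efficient points continuously from strictly dominated ones is an idea found in the work of Peleg \cite{Pel} and Benoist \cite{Ben03}. The use of closed graphs to detect unbounded components comes from \cite{YY,H18,HKKS}. Our proofs do not rely on the theorems of these papers.

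The paper is organized as follows. Section~\ref{sec:pre} collects topological facts. Sections~\ref{sec:conn} and~\ref{sec:conv} deal with set-valued mappings having connected and convex approximations. Section~\ref{sec:gen} applies them to problems without generalized convexity. Section~\ref{sec:qc} treats quasi-convex problems and tests the assumptions on examples.

\section{Preliminaries}\label{sec:pre}

Let $A$ be a nonempty subset of a Euclidean space and let $\Phi:A\rightrightarrows\R^n$. We write $\dom\Phi=\{a\in A:\Phi(a)\ne\emptyset\}$ and $\Phi(Q)=\bigcup_{a\in Q}\Phi(a)$. The mapping has \emph{closed graph} if $\{(a,z):z\in\Phi(a)\}$ is closed in $A\times\R^n$. Passing to convergent subsequences gives the following.

\begin{lemma}\label{lm:closed}
Let $\Phi$ have closed graph. If $Q\subseteq A$ is compact, then $\Phi(Q)$ is closed. If $D\subseteq\R^n$ is compact, then $\{a\in A:\Phi(a)\cap D=\emptyset\}$ is open in $A$.
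\end{lemma}

A \emph{continuum} is a nonempty compact connected set. A set $S$ is \emph{contractible in} $W\supseteq S$ if the inclusion $S\to W$ is homotopic to a constant map. We use two classical facts \cite[Section~6.1]{Eng}. The intersection of a decreasing sequence of continua is a continuum. In a compact Hausdorff space, each component is the intersection of the open-and-closed sets containing it.

\begin{lemma}\label{lm:sep}
Let $C$ be a bounded component of a closed set $\Gamma\subseteq\R^n$. Then there is a bounded open set $U\supseteq C$ with $\partial U\cap\Gamma=\emptyset$.
\end{lemma}
\begin{proof}
Take a closed ball $B$ with $C\subseteq\inte B$. Then $C$ is a component of the compact set $\Gamma\cap B$. By the second fact and compactness of $\Gamma\cap\partial B$, some open-and-closed subset $N$ of $\Gamma\cap B$ contains $C$ and misses $\partial B$. The set $N$ is compact, and
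\[
\Gamma\setminus N=\big((\Gamma\cap B)\setminus N\big)\cup(\Gamma\setminus\inte B)
\]
is closed. Take for $U$ the open $\varepsilon$-neighborhood of $N$ with $\varepsilon$ small. \qed
\end{proof}

\section{Set-valued mappings having connected approximations}\label{sec:conn}

\begin{definition}\label{def:app}
An \emph{approximation} of $\Psi:A\rightrightarrows\R^n$ is a sequence of mappings $\Psi_k:A\rightrightarrows\R^n$, $k\ge1$, having closed graphs and such that:
\begin{description}
\item[\rm(A1)] $\Psi_{k+1}(a)\subseteq\Psi_k(a)$ and $\Psi(a)=\bigcap_k\Psi_k(a)$ for all $a\in A$;
\item[\rm(A2)] for all $k$ and $a$, there is a point that belongs to $\Psi_k(a')$ for every $a'\in A$ near $a$.
\end{description}
The approximation is \emph{connected} (\emph{convex}) if all the sets $\Psi_k(a)$ are connected (convex).
\end{definition}

In this situation $\Psi$ has closed graph, but its values may be empty or unbounded. Restriction to a subset of $A$ preserves the definition. If $D$ is compact and $\Psi(a)\cap D=\emptyset$, then $\Psi_k(a)\cap D=\emptyset$ for large $k$.

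For the rest of this section, $(\Psi_k)$ is a connected approximation of $\Psi$.

\begin{lemma}\label{lm:Q}
Let $Q\subseteq A$ be a continuum. If some $\Psi_k(Q)$ is bounded, then $\Psi(Q)$ is a continuum. Otherwise, the closed set $\Psi(Q)$ has no bounded component.
\end{lemma}
\begin{proof}
The sets $\Gamma_k=\Psi_k(Q)$ are nonempty, closed and decreasing. Assign to $a\in Q$ the component of $\Gamma_k$ that contains $\Psi_k(a)$. By (A2) this assignment is locally constant, hence constant. So $\Gamma_k$ is connected.

Next, $\bigcap_k\Gamma_k=\Psi(Q)$. Indeed, suppose that $z\in\Psi_k(a_k)$ with $a_k\in Q$ for every $k$, and let $a\in Q$ be a cluster point of $(a_k)$. For fixed $l$ we have $z\in\Psi_l(a_k)$ whenever $k\ge l$. Since $\Psi_l$ has closed graph, $z\in\Psi_l(a)$. Thus $z\in\Psi(a)$. The reverse inclusion is clear.

If some $\Gamma_k$ is bounded, then $\Psi(Q)$ is a decreasing intersection of continua. Conversely, suppose that $\Psi(Q)$ has a bounded component, and take $U$ from Lemma~\ref{lm:sep}. As $\partial U$ is compact, it misses $\Gamma_k$ for some $k$. The connected set $\Gamma_k$ meets $U$, so it lies in $U$ and is bounded. \qed
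\end{proof}

\begin{theorem}\label{thm:alt}
If $A$ is path-connected, then at least one of the following holds:
\begin{description}
\item[\rm(a)] $\dom\Psi=A$, and any two points of $\Psi(A)$ lie in a continuum contained in $\Psi(A)$;
\item[\rm(b)] every point of $\Psi(A)$ lies in an unbounded connected subset of $\Psi(A)$ that is closed in $\R^n$.
\end{description}
\end{theorem}
\begin{proof}
Suppose that for every continuum $Q\subseteq A$ some $\Psi_k(Q)$ is bounded. Applying Lemma~\ref{lm:Q} to points and to paths gives (a).

Otherwise there is a continuum $Q_0\subseteq A$ for which all $\Psi_k(Q_0)$ are unbounded. Given $z\in\Psi(a)$, let $Q$ be the union of $Q_0$ and a path in $A$ from $a$ to $Q_0$. By Lemma~\ref{lm:Q}, the component of $z$ in the closed set $\Psi(Q)$ is unbounded. This gives (b). \qed
\end{proof}

The openness and semi-continuity properties that are assumed in \cite[Theorem~4.2]{HKKS} hold automatically here.

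\begin{proposition}\label{prop:stab}
Let $\Psi(a)$ be nonempty, bounded and contained in an open set $V$. Then $\Psi(a')$ is a continuum contained in $V$ for all $a'\in A$ near $a$.
\end{proposition}
\begin{proof}
We may assume that $V$ is bounded. Choose $k$ with $\Psi_k(a)\cap\partial V=\emptyset$. By connectedness, $\Psi_k(a)\subseteq V$. For $a'$ near $a$, the set $\Psi_k(a')$ meets $V$ by (A2) and misses $\partial V$ by Lemma~\ref{lm:closed}. So it lies in $V$, and Lemma~\ref{lm:Q} applies with $Q=\{a'\}$. \qed
\end{proof}

\section{Set-valued mappings having convex approximations}\label{sec:conv}

In this section, $(\Psi_k)$ is a convex approximation of $\Psi$ and $S=\Psi(A)$ is nonempty. The next lemma adapts the partition of unity argument of selection theory \cite{Mic}.

\begin{lemma}\label{lm:sel}
Let $D\subseteq\R^n\setminus S$ be compact. There is a continuous map $\sigma:A\to\R^n$ such that every $a\in A$ has an index $k$ with
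\[
\sigma(a)\in\Psi_k(a)\quad\text{and}\quad\Psi_k(a)\cap D=\emptyset.
\]
\end{lemma}
\begin{proof}
For $c\in A$, choose $k(c)$ with $\Psi_{k(c)}(c)\cap D=\emptyset$. By (A2) and Lemma~\ref{lm:closed}, there are a point $z_c$ and an open neighborhood $U_c$ of $c$ in $A$ such that
\[
z_c\in\Psi_{k(c)}(a),\qquad \Psi_{k(c)}(a)\cap D=\emptyset\qquad\text{for all }a\in U_c.
\]
Let $(\lambda_c)$ be a locally finite partition of unity subordinate to $(U_c)$, and put $\sigma=\sum_c\lambda_cz_c$. Given $a$, let $k$ be the least of the numbers $k(c)$ with $\lambda_c(a)>0$. Then $\Psi_k(a)$ misses $D$. By (A1) it contains every $z_c$ with $\lambda_c(a)>0$, and by convexity it contains $\sigma(a)$. \qed
\end{proof}

\begin{theorem}\label{thm:contr}
Assume that $A$ is contractible and that some continuous map $\alpha:S\to A$ satisfies $x\in\Psi(\alpha(x))$ for all $x\in S$. Then $S$ is contractible in $\R^n\setminus D$ for every compact set $D\subseteq\R^n\setminus S$.
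\end{theorem}
\begin{proof}
Take $\sigma$ from Lemma~\ref{lm:sel}; it maps $A$ into $\R^n\setminus D$. The points $x$ and $\sigma(\alpha(x))$ lie in one convex set $\Psi_k(\alpha(x))$ that misses $D$. Hence the linear homotopy from the inclusion of $S$ to $\sigma\circ\alpha$ avoids $D$. Since $A$ is contractible, $\sigma\circ\alpha$ is homotopic in $\R^n\setminus D$ to a constant. \qed
\end{proof}

Let $H^q$ denote Alexander--Spanier cohomology with arbitrary coefficients. We use its tautness \cite{Spa}: each cohomology class of an arbitrary subset of $\R^n$ is the restriction of a class of some open neighborhood of that subset.

\begin{corollary}\label{cor:coh}
Under the assumptions of Theorem~\ref{thm:contr}, the restriction map $H^q(S)\to H^q(S\setminus B)$ is injective for all $q\ge1$ and all bounded sets $B$.
\end{corollary}
\begin{proof}
Choose $\rho>1$ with $B\subseteq\{\|z\|\le\rho-1\}$, and put
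\[
S'=S\cup\{\|z\|>\rho\},\qquad E=S'\cap\{\|z\|>\rho-1\}.
\]
A class $\beta\in H^q(S)$ that vanishes on $S\setminus B$ comes from $H^q(S,S\cap E)$. By excision, this group is isomorphic under restriction to $H^q(S',E)$. So $\beta$ extends to $S'$, and by tautness to an open set $W\supseteq S'$. The set $\R^n\setminus W$ is compact and misses $S$. Thus $S$ is contractible in $W$, and $\beta=0$. \qed
\end{proof}

\section{Application to vector optimization without generalized convexity}\label{sec:gen}

Let $K\subseteq\R^n$ be nonempty and closed. Let $f=(f_i)_{i\in I}$ be a nonempty family, of any cardinality, of continuous real functions on $K$. We write $z\preceq x$ if $f_i(z)\le f_i(x)$ for all $i\in I$, and we put $L(x)=\{z\in K:z\preceq x\}$. The \emph{Pareto} and \emph{weak Pareto solution sets} are
\begin{align*}
\Sol(K,f)&=\{x\in K: x\preceq z\text{ for all }z\in L(x)\},\\
\Solw(K,f)&=\{x\in K:\text{no }z\in K\text{ has }f_i(z)<f_i(x)\text{ for all }i\in I\}.
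\end{align*}

For a finite, possibly empty, set $J\subseteq I$ and $y\in\R^J$, let
\[
[f\le y]=\{z\in K:f_i(z)\le y_i\text{ for all }i\in J\}.
\]
Define $[f<y]$ in the same way, with all inequalities strict. We consider two conditions, each required for all such $J$ and $y$:
\begin{description}
\item[\rm(C)] $[f\le y]$ is connected or empty;
\item[\rm(D)] if $[f<y]$ is nonempty, then it is dense in $[f\le y]$.
\end{description}

\begin{remark}
Condition (D) holds if, for every finite subfamily of objectives, local weak Pareto solutions are global. Indeed, a point of $[f\le y]\setminus\cl[f<y]$ is a local weak Pareto solution for the objectives that are active at it. Any point of $[f<y]$ improves all of these strictly.
\end{remark}

We first replace $f$ by a sequence. The open sets $\{(z,x):f_i(z)>f_i(x)\}$ cover the complement of the relation $\preceq$ in $K\times K$. By the Lindel\"of property, a nonempty countable subfamily of $f$ defines the same relation. Compose its members with an increasing homeomorphism $\R\to(0,1)$, and list the resulting functions as $g_1,g_2,\dots$, \emph{each one infinitely often}. Then
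\[
0<g_j<1,\qquad z\preceq x\iff g_j(z)\le g_j(x)\text{ for all }j.
\]
A finite system $g_j(z)\le c_j$, $j\le N$, is either infeasible or describes a set $[f\le y]$. In the second case its strict version describes $[f<y]$. So (C) and (D) apply to such systems.

\subsection{Two solution mappings}

Our parameter space is the cone over $K$,
\[
P=\{[x,t]:x\in K,\ 0\le t\le1\}\subseteq\R^{n+1},\qquad [x,t]:=((1-t)x,t).
\]
We write $t$ for the last coordinate of $a\in P$, and $P_+$ for the part of $P$ where $t>0$. For $a=[x,t]$, put
\[
y_j(a)=(1-t)g_j(x)+jt.
\]
This function is well defined and continuous on $P$, including at the apex $t=1$, because $g_j$ is bounded. Moreover,
\begin{equation}\label{eq:y}
jt\le y_j(a)\le j,\qquad y_j(a)-g_j(x)=t\,(j-g_j(x)).
\end{equation}
The last quantity is zero for $t=0$ and positive for $t>0$.

The first mapping comes from a Chebyshev-type scalarization, as in \cite{War}.

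\begin{theorem}\label{thm:weak}
There is a mapping $\Theta^w:P\rightrightarrows\R^n$, having an approximation whose values are sets of the form $[f\le y]$, such that
\[
\Theta^w([x,0])=L(x)\ \text{ for }x\in K,\qquad \Theta^w(P_+)\subseteq\Solw(K,f).
\]
\end{theorem}
\begin{proof}
For $a\in P_+$, put
\[
G(z,a)=\sup_j\big(g_j(z)-y_j(a)\big),\qquad \tau(a)=\inf_{z\in K}G(z,a).
\]
By \eqref{eq:y}, the term $j=1$ exceeds $-1$, the terms with $jt\ge2$ are less than $-1$, and $G(x,[x,t])\le0$. So $-1\le\tau\le0$. On $\{t>\delta\}$, where $0<\delta<1$, the supremum is a maximum over $j\le2/\delta$. There we have
\[
|\tau(a)-\tau(a')|\le\max_{j\le2/\delta}|y_j(a)-y_j(a')|,
\]
so $\tau$ is continuous on $P_+$.

Put $\tau_k(a)=\min\{1,kt\}\,\tau(a)$ on $P_+$, and $\tau_k(a)=0$ for $t=0$. These functions are continuous on $P$ and non-increasing in $k$, and $\tau_k\ge\tau$ on $P_+$. Define
\[
\Psi_k(a)=\{z\in K:g_j(z)\le y_j(a)+\tau_k(a)+1/k\text{ for }j\le k\},
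\]
and let $\Theta^w(a)=\bigcap_k\Psi_k(a)$. The graphs are closed and decreasing.

The $k$ inequalities can be satisfied strictly. For $a=[x,0]$ take $z=x$, and for $a\in P_+$ take $z$ with $G(z,a)<\tau(a)+1/k$. By continuity, (A2) follows.

Clearly $\Theta^w([x,0])=L(x)$. For $a\in P_+$ we have $\tau_k(a)=\tau(a)$ for large $k$, so $\Theta^w(a)$ is the set of minimizers of $G(\cdot,a)$. This function is a maximum of finitely many terms, so a point that strictly improves all objectives strictly decreases it. Hence its minimizers are weak Pareto solutions. \qed
\end{proof}

The second mapping takes only Pareto solutions as values on $P_+$.

\begin{theorem}\label{thm:pareto}
Assume {\rm(D)}. There is a mapping $\Theta:P\rightrightarrows\R^n$, having an approximation whose values are sets of the form $[f\le y]$, such that
\[
\Theta([x,0])=L(x)\ \text{ for }x\in K,
\]
and such that, for $a\in P_+$, the set $\Theta(a)$ is empty or equals $L(z)$ for some $z\in\Sol(K,f)$. In particular, $\Theta(P_+)\subseteq\Sol(K,f)$.
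\end{theorem}
\begin{proof}
We define functions $b_1,b_2,\dots$ on $P_+$ recursively. Given $b_1,\dots,b_k$, where $k\ge0$, let
\[
F_k(a)=\{z\in K: g_j(z)\le b_j(a)\text{ for }j\le k,\ \ g_j(z)\le y_j(a)\text{ for }j>k\}.
\]
Let $F_k^\circ(a)$ be the set where all these inequalities are strict. For $k\ge1$, put
\begin{equation}\label{eq:b}
v_k(a)=\inf_{z\in F_{k-1}(a)}\Big(g_k(z)+\frac{\|z\|}{k}\Big),\qquad
b_k(a)=\min\Big\{y_k(a),\ v_k(a)+\frac1{kt}\Big\}.
\end{equation}

We claim that $b_1,\dots,b_k$ are continuous on $P_+$ and that $F_k^\circ(a)\ne\emptyset$ for all $a\in P_+$. For $k=0$ this holds because $x\in F_0^\circ([x,t])$ by \eqref{eq:y}. Assume the claim for $k-1$, and fix $a\in P_+$.

An inequality $g_j\le y_j$ with $jt\ge1$ holds strictly on all of $K$. So, for parameters near $a$, the sets $F_{k-1}$ and $F_{k-1}^\circ$ are described by one fixed finite list of inequalities with continuous right-hand sides. By (D), the infimum defining $v_k(a)$ may be taken over $F_{k-1}^\circ(a)$. Each point of $F_{k-1}^\circ(a)$ belongs to $F_{k-1}(a')$ for all $a'$ near $a$. Hence $v_k$ is upper semi-continuous at $a$.

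For lower semi-continuity, let $a_l\to a$. The infimum defining $v_k(a_l)$ is attained at some $z_l$, because the function in \eqref{eq:b} is coercive and $F_{k-1}(a_l)$ is nonempty and closed. By upper semi-continuity, the numbers $\|z_l\|\le kv_k(a_l)$ are bounded. Every cluster point of $(z_l)$ lies in $F_{k-1}(a)$, so $\liminf_l v_k(a_l)\ge v_k(a)$. Thus $v_k$ and $b_k$ are continuous.

Finally, choose $w\in F_{k-1}^\circ(a)$ with $g_k(w)+\|w\|/k<v_k(a)+1/(kt)$. Since also $g_k(w)<y_k(a)$, we have $g_k(w)<b_k(a)$. So $w\in F_k^\circ(a)$, and the claim is proved.

If $0<t\le1/k^2$, then $1/(kt)\ge k\ge y_k(a)$, so $b_k(a)=y_k(a)$. Therefore $b_k$ extends continuously to $P$ by $b_k([x,0])=g_k(x)$. For $a\in P$, define
\begin{align*}
\Psi_k(a)&=\{z\in K:g_j(z)\le b_j(a)+1/k\text{ for }j\le k\},\\
\Theta(a)&=\{z\in K:g_j(z)\le b_j(a)\text{ for all }j\}.
\end{align*}
The graphs are closed and (A1) holds. The inequalities defining $\Psi_k(a)$ are satisfied strictly by $x$ if $a=[x,0]$, and by any point of $F_k(a)$ if $a\in P_+$. This gives (A2). Also $\Theta([x,0])=L(x)$.

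Now let $a\in P_+$ and $z,w\in\Theta(a)$. Since $b_j\le y_j$, the point $w$ lies in $F_{k-1}(a)$ for every $k$. By \eqref{eq:b},
\[
g_k(z)\le v_k(a)+\frac1{kt}\le g_k(w)+\frac{\|w\|}{k}+\frac1{kt}.
\]
Let $k\to\infty$ through the indices at which a given function occurs in the list. We obtain $z\preceq w$, and by symmetry $w\preceq z$. So $\Theta(a)\subseteq L(z)$. The reverse inclusion follows from the definition of $\Theta$. Hence $z\preceq w$ for every $w\in L(z)$, that is, $z\in\Sol(K,f)$. \qed
\end{proof}

\subsection{Problems having connected level sets}

Call $S\subseteq K$ \emph{admissible} if $L(x)\subseteq S$ for all $x\in S$ and one of the following holds:
\begin{itemize}
\item $S\supseteq\Solw(K,f)$;
\item (D) is satisfied and $S\supseteq\Sol(K,f)$.
\end{itemize}
The set $\Solw(K,f)$ is always admissible, and $\Sol(K,f)$ is admissible under (D). Let $\Psi$ denote $\Theta^w$ in the first case and $\Theta$ in the second. Put
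\[
A_S=P_+\cup\{[x,0]:x\in S\}.
\]
This set is star-shaped about the apex of $P$, so it is path-connected and contractible. By Theorems~\ref{thm:weak} and~\ref{thm:pareto},
\begin{equation}\label{eq:rep}
\Psi(A_S)=S,\qquad x\in\Psi([x,0])\ \text{ for all }x\in S.
\end{equation}

\begin{theorem}\label{thm:general}
Assume {\rm(C)}, and let $S$ be a nonempty admissible set.
\begin{description}
\item[\rm(i)] Either any two points of $S$ lie in a continuum contained in $S$, or every point of $S$ lies in an unbounded connected subset of $S$ that is closed in $\R^n$. In particular, if $S$ is disconnected, then all its components are unbounded.
\item[\rm(ii)] If $S$ has a bounded component, then $S$ is connected, and for every $x\in K$ there is $z\in\Sol(K,f)$ with $z\preceq x$.
\end{description}
\end{theorem}
\begin{proof}
By (C), the approximation of $\Psi$ is connected. So (i) follows from \eqref{eq:rep} and Theorem~\ref{thm:alt}.

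Suppose that $S$ has a bounded component. Then alternative (a) of Theorem~\ref{thm:alt} holds. Hence $S$ is connected and bounded, and $\Psi$ has nonempty values on $P_+$. Given $x\in K$, choose $z_l\in\Psi([x,1/l])\subseteq S$. Since $\Psi$ has closed graph on $P$, every cluster point of $(z_l)$ lies in $\Psi([x,0])=L(x)$. Therefore
\begin{equation}\label{eq:dom}
L(x)\cap\cl S\ne\emptyset\quad\text{for all }x\in K.
\end{equation}
Let $z$ minimize $\sum_j2^{-j}g_j$ on the compact set $L(x)\cap\cl S$, and let $w\preceq z$. By \eqref{eq:dom} there is $w'\in L(w)\cap\cl S$, and this set is contained in $L(x)\cap\cl S$. As $w'\preceq z$, minimality forces $g_j(w')=g_j(z)$ for all $j$. Thus $z\preceq w'\preceq w$, so $z\in\Sol(K,f)$. \qed
\end{proof}

For $I=\{1,\dots,m\}$ and $\xi$ in the standard simplex $\Delta$, let $\Theta_1(\xi)$ and $\Theta_2(\xi)$ be the sets of minimizers on $K$ of $\sum_i\xi_if_i$ and $\max_i\xi_if_i$. By \cite[Theorem~5.2]{HKKS}, a non-closed $\dom\Theta_1$ forces $\Solw(K,f)$ to be unbounded, and also $\Sol(K,f)$ under a density assumption. Under our conditions on level sets, one empty value gives more.

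\begin{corollary}
Assume {\rm(C)}. If $\dom\Theta_1\ne\Delta$ or $\dom\Theta_2\ne\Delta$, then every component of $\Solw(K,f)$ is unbounded. If {\rm(D)} also holds, the same is true of $\Sol(K,f)$.
\end{corollary}
\begin{proof}
If the solution set $S$ had a bounded component, then $\cl S$ would be compact and \eqref{eq:dom} would hold. Every continuous function that is non-decreasing with respect to $\preceq$ would then attain its minimum on $K$. Both scalarizations are such functions. \qed
\end{proof}

\begin{remark}
Infinite families allow general ordering cones. Let $F$ map $K$ continuously into a locally convex space $Y$, and let $C\ne Y$ be a closed convex cone. Write $C=\{y:\ell(y)\ge0\text{ for all }\ell\in I\}$ with $I\subseteq Y^*\setminus\{0\}$, and put $f_\ell=\ell\circ F$. Then $\Sol(K,f)$ is the set of $C$-efficient solutions. If $\inte C\ne\emptyset$, the set of weakly $C$-efficient solutions is admissible.
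\end{remark}

\section{Application to quasi-convex vector optimization}\label{sec:qc}

From now on $K$ is also convex. A function $g:K\to\R$ is \emph{quasi-convex} if $g(w)\le\max\{g(x),g(z)\}$ whenever $x\ne z$ and $w$ lies in the open segment $(x,z)$. It is \emph{strictly} quasi-convex if this inequality is always strict. It is \emph{semi-strictly} quasi-convex if it is quasi-convex and the inequality is strict whenever $g(x)\ne g(z)$. Convex functions and linear fractional functions with positive denominators are semi-strictly quasi-convex. In \cite{Ben98,HHPY}, the word ``strictly'' refers to this last notion.

\subsection{Problems governed by quasi-convex functions}

\begin{lemma}\label{lm:qc}
If all $f_i$ are quasi-convex, then the sets $[f\le y]$ are convex, so {\rm(C)} holds. If all $f_i$ are semi-strictly quasi-convex, then {\rm(D)} holds as well.
\end{lemma}
\begin{proof}
The first assertion is immediate. Let $x\in[f<y]$, $z\in[f\le y]$ with $z\neq x$, and $w\in(x,z)$. If $f_i(z)\le f_i(x)$, then $f_i(w)\le f_i(x)<y_i$. Otherwise $f_i(w)<f_i(z)\le y_i$. So $(x,z)\subseteq[f<y]$, and $z\in\cl[f<y]$. \qed
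\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K\subseteq\R^n$ be closed and convex, and let $(f_i)_{i\in I}$ be any nonempty family of continuous quasi-convex functions on $K$. Let $S=\Solw(K,f)$, or let $S=\Sol(K,f)$ and assume that all $f_i$ are semi-strictly quasi-convex. If $S\ne\emptyset$, then the following hold.
\begin{description}
\item[\rm(i)] If $S$ is disconnected, then all its components are unbounded. More precisely, every point of $S$ then lies in an unbounded connected subset of $S$ that is closed in $\R^n$.
\item[\rm(ii)] If $S$ has a bounded component, then any two points of $S$ lie in a continuum contained in $S$, and for every $x\in K$ there is $z\in\Sol(K,f)$ with $z\preceq x$.
\item[\rm(iii)] $S$ is contractible in $\R^n\setminus D$ for every compact set $D$ disjoint from $S$. Moreover, $H^q(S)\to H^q(S\setminus B)$ is injective for all $q\ge1$ and all bounded sets $B$.
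\end{description}
The same conclusions hold for every nonempty admissible set $S$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:qc}, condition (C) holds, $S$ is admissible, and the approximation of $\Psi$ is convex. Theorem~\ref{thm:general} gives (i) and (ii). By \eqref{eq:rep}, Theorem~\ref{thm:contr} and Corollary~\ref{cor:coh} apply with $A=A_S$ and $\alpha(x)=[x,0]$. This gives (iii). \qed
\end{proof}

In \cite[Corollary~6.2]{HKKS}, all objectives are strictly quasi-convex and positive. One strictly quasi-convex objective already allows us to replace connected sets by paths. For contractibility under compactness of level sets, see Huy and Yen \cite{HY}.

\begin{corollary}
Let all $f_i$ be semi-strictly quasi-convex, let one of them be strictly quasi-convex, and let $S=\Sol(K,f)\ne\emptyset$. Then the components of $S$ are path-connected and open in $S$. Moreover, either $S$ is contractible, or every point of $S$ is the origin of a path $\gamma:[0,1)\to S$ with $\|\gamma(s)\|\to\infty$ as $s\to1$.
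\end{corollary}
\begin{proof}
For $x\in S$, all objectives are constant on the convex set $L(x)$, so $L(x)=\{x\}$. Hence $\Theta$ has at most one point in each value on $A_S$. By Proposition~\ref{prop:stab}, the set $O=A_S\cap\dom\Theta$ is open in $A_S$, and $\Theta$ defines a continuous map $\theta:O\to S$ with $\theta([x,0])=x$ for $x\in S$.

Given $x\in S$, take an open ball $B$ centered at $[x,0]$ with $A_S\cap B\subseteq O$. Since $P$ is convex, $A_S\cap B$ is star-shaped about any point of $P_+\cap B$. So $\theta(A_S\cap B)$ is a path-connected subset of $S$ containing all points of $S$ near $x$. Thus path components are open in $S$, and they coincide with the components.

If $O=A_S$, then $(x,t)\mapsto\theta([x,t])$ contracts $S$. Otherwise, follow a path in $A_S$ from $[x,0]$ to a point outside $O$, and stop at its first point $a\notin O$. As the path approaches $a$, the values of $\theta$ have no cluster point, because such a point would belong to $\Theta(a)=\emptyset$. Hence they tend to infinity. \qed
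\end{proof}

\subsection{Examples and the role of the assumptions}

Let $\Sigma\subseteq\R^{m-1}$ be a simplex with vertices $p_1,\dots,p_m$, where $m\ge2$, and let $X\subseteq\Sigma$ be closed. Choose a smooth function $\varphi\ge0$ with zero set $X$, scaled so that $\varphi\le1$ and $\|\nabla^2\varphi\|\le1/2$ on $\Sigma$. If $u=\sum_i\lambda_ip_i$ is a convex combination, then
\begin{equation}\label{eq:bary}
\sum_i\lambda_i\|u'-p_i\|^2=\|u'-u\|^2+\sum_i\lambda_i\|u-p_i\|^2.
\end{equation}
We use the following observation: if all minimizers of a weighted sum have the same objective vector, then they are Pareto solutions.

\begin{example}
Let $K=\Sigma\times[1,\infty)$ and
\[
f_i(u,s)=\|u-p_i\|^2+\varphi(u)^2/s.
\]
The second derivative in the direction $(v,r)$ is
\[
2\|v\|^2+\frac2s\Big(\nabla\varphi\cdot v-\frac{\varphi r}{s}\Big)^2+\frac{2\varphi}{s}\nabla^2\varphi[v,v]\ \ge\ 0,
\]
so $f_i$ is convex. If $u\notin X$, then increasing $s$ strictly decreases all objectives. If $u\in X$, then by \eqref{eq:bary} the minimizers of $\sum_i\lambda_if_i$ form the ray $\{u\}\times[1,\infty)$, on which $f$ is constant. Hence
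\[
\Sol(K,f)=\Solw(K,f)=X\times[1,\infty).
\]
For $\Sigma=[0,1]$ and $\varphi(u)=u(1-u)/4$ we get two disjoint rays. This is an explicit convex problem with disconnected solution sets, as asked for in \cite[Remark~6.1]{HKKS} and \cite[Section~4.3]{H26}. A Cantor set $X$ gives uncountably many components, a case not covered by \cite{HHPY}.
\end{example}

\begin{example}\label{ex:open}
On $\Sigma\times(0,1]$, let $h_i(u,s)=\|u-p_i\|^2+(s-\varphi(u))^2$. The second derivative in the direction $(v,r)$ is at least $\|v\|^2+2(r-\nabla\varphi\cdot v)^2$, so $h_i$ is strictly convex. If $s\ne\varphi(u)$, then moving $s$ slightly toward $\varphi(u)$ strictly decreases all $h_i$. If $s=\varphi(u)$, then $(u,s)$ is the only minimizer of $\sum_i\lambda_ih_i$. So both solution sets equal the graph of $\varphi$ over $\Sigma\setminus X$.

The projective map $\pi(w,r)=(w/r,1/r)$ is a homeomorphism from the closed convex set $K=\{(w,r):r\ge1,\ w\in r\Sigma\}$ onto $\Sigma\times(0,1]$, and it preserves segments. The functions $f_i=h_i\circ\pi$ are therefore strictly quasi-convex on $K$, and both solution sets are homeomorphic to $\Sigma\setminus X$. In particular, every open subset of $\R^{m-1}$ occurs up to homeomorphism.
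\end{example}

Part (iii) of Theorem~\ref{thm:main} excludes many connected non-compact sets, about which part (i) says nothing. For surfaces it gives a complete answer.

\begin{corollary}
A surface without boundary is homeomorphic to a solution set as in Theorem~\ref{thm:main} if and only if it is homeomorphic to an open subset of $\R^2$.
\end{corollary}
\begin{proof}
Sufficiency follows from Example~\ref{ex:open} with $m=3$. Conversely, let the solution set $S$ be a surface without boundary, and use coefficients $\mathbb Z/2$.

Suppose that $S$ contains a compact subsurface $N$ that is a M\"obius band or a torus with one hole. Consider the collapsing map $S\to N/\partial N$ and a nonzero class in $H^1(N/\partial N)$. Its pull-back is nonzero on $N$ and zero on $S\setminus N$. This contradicts (iii).

By the classification of surfaces \cite{Ric}, a connected surface without boundary that contains no such $N$ is homeomorphic to an open subset of the sphere. No component of $S$ is the whole sphere. Otherwise (i) would make $S$ a sphere, and (iii) would fail for $q=2$ and $B=S$. So the countably many components of $S$ embed as open subsets of disjoint discs in $\R^2$. \qed
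\end{proof}

The last two examples concern the assumptions of Theorem~\ref{thm:main}.

\begin{example}
Semi-strictness cannot be dropped for even one objective. Let $g$ be \emph{any} continuous quasi-convex function that is not semi-strictly quasi-convex. On some segment, parametrized by $s\in[0,1]$, we have $g(1)<g(0)=g(s_0)$ with $0<s_0<1$. For $s\le s_0$, the inequality $g(s_0)\le\max\{g(s),g(1)\}$ gives $g(s)\ge g(0)$.

Consider the objectives $g(s)$ and $s$ on this segment. The point $0$ is a Pareto solution, while $s_0$ is not. The least minimizer of $g$ is a Pareto solution greater than $s_0$. So the Pareto solution set is bounded and disconnected.
\end{example}

\begin{example}
Finite dimension of the decision space is essential, even for smooth convex problems. Let $T:\ell^2\to\ell^2$ be given by $Tw=(w_j/j)_j$, and let $b$ be a unit vector outside its range. Put
\[
K=\Sigma\times\{w:\|Tw\|\le1\},\qquad f_i(u,w)=\|u-p_i\|^2+\|Tw-\varphi(u)b\|^2.
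\]
Since $\|Tw-\varphi(u)b\|\le2$ on $K$, the second derivative in a direction $(v,\omega)$ is at least $2\|v\|^2-4\|\nabla^2\varphi\|\,\|v\|^2\ge0$. So $f_i$ is convex.

For fixed $u$, the last term of $f_i$ has infimum $0$, as one sees by truncating the sequence $\varphi(u)b$. This infimum is attained only if $u\in X$, and then only at $w=0$. Together with \eqref{eq:bary}, this shows that $\Sol(K,f)=\Solw(K,f)=X\times\{0\}$. The solution set can thus consist of exactly two points.
\end{example}

\section*{Perspectives and future work}

Theorem~\ref{thm:main}(iii) and Example~\ref{ex:open} determine the surfaces that occur as solution sets. We do not know the corresponding list for manifolds of higher dimension. It would also be useful to construct mappings as in Theorem~\ref{thm:pareto} for set optimization problems, since Sections~\ref{sec:conn} and~\ref{sec:conv} would then apply without change.

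\end{document}
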